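# Near-Optimal Mechanisms for Robust Local Differential Privacy over Rényi Balls in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract:** A user with data $X=(S,U)$ from an alphabet of size $a$ wants to release an informative report $Y$. The sensitive part $S$ must remain locally differentially private for every distribution in a Rényi divergence ball around an estimate $\hat P$. The PolyOpt mechanism of Lopuhaä-Zwakenberg and Goseling maximizes $I_{\hat P}(X;Y)$ over a subset of these robust mechanisms, in time $a^{O(a)}$. We give an approximation scheme for the maximum over all of them. For a fixed rational Rényi order $\alpha$, rational input, and a positive radius and privacy parameter, it returns an exactly private mechanism with at most $a$ outputs and at least a fraction $1-\delta$ of the optimal utility. Its running time is $\exp(\mathrm{poly}(1/\delta))$ times a fixed polynomial in the input length. A variant that is also polynomial in $1/\delta$ attains a fraction $1-\delta$ of the utility of PolyOpt and, for $\alpha\ge 1/2$, a fraction $0.153(1-\delta)$ of the optimum. For $\alpha=2$, we show that PolyOpt itself guarantees no positive fraction of the optimum.

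**Keywords:** local differential privacy; Rényi divergence; robust optimization; approximation schemes

## 1. Introduction

Suppose that a user holds $X=(S,U)$ from a finite set $\mathcal X=\mathcal S\times\mathcal U$ and sends a randomized report $Y$ to an untrusted aggregator. Only $S$ needs protection, so we require

$$\mathbb P(Y=y\mid S=s)\le e^{\varepsilon}\,\mathbb P(Y=y\mid S=s') \tag{1}$$

for all $y,s,s'$. Whether (1) holds depends on the distribution of $X$, of which only an estimate $\hat P$ is available. Robust local differential privacy (RLDP) therefore imposes (1) for every distribution in an uncertainty set $\mathcal F$.

Lopuhaä-Zwakenberg and Goseling [1] take $\mathcal F$ to be a Rényi ball of order $\alpha$ around $\hat P$, and they measure utility by $I_{\hat P}(X;Y)$. Their main construction is PolyOpt ([1], Theorems 2 and 3). It encloses each conditional projection of $\mathcal F$ in a simplex and finds the best mechanism that is private for these simplices. This requires a vertex enumeration, with a running time bound of $a^{O(a)}$ for $a=|\mathcal X|$. It also optimizes over only part of the RLDP mechanisms. The size of the resulting loss, and optimal robust mechanisms in general, are left open in Section 9 of [1].

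We address both the running time and the loss. Our algorithms assume a fixed rational $\alpha>0$, rational input, $\varepsilon>0$, a positive radius, and $\hat P_s>0$ for all $s$. Our contributions are the following:

1. We introduce GridOpt, which computes an RLDP mechanism with at most $a$ outputs and at least $1-\delta$ times the utility of *every* RLDP mechanism (Theorem 1). For fixed $\delta$, it runs in polynomial time, with a degree that does not depend on $\delta$. Both alphabets, $\hat P$, $\varepsilon$, and the radius are part of the input. The privacy constraint is not relaxed.
2. We give a variant whose running time is polynomial in $1/\delta$ as well. It achieves $1-\delta$ times the utility of PolyOpt, and a fraction of the optimum that depends only on $\alpha$ and $\delta$ (Theorem 2 and Proposition 5).
3. For $\alpha=2$ and every $\varepsilon>0$, we give arbitrarily large instances on which PolyOpt has utility at most $9(e^\varepsilon-1)^2$, while the optimum is $\log a-O_\varepsilon(1)$ (Theorem 3).

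Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 reduces RLDP to finitely many convex constraints. GridOpt is developed in Section 5 and compared with PolyOpt in Section 6. Section 7 lists open questions. The longer proofs are in Appendix A.

## 2. Related Work

### 2.1. Robustness

Constraint (1) was studied for a known distribution in [2], and its robust form is a case of Pufferfish privacy [3]. Besides PolyOpt, ref. [1] proposes two fast mechanisms. One of them is proved optimal when $\mathcal F$ is the whole simplex and $\varepsilon$ is large.

Goseling and Lopuhaä-Zwakenberg [4] find optimal RLDP mechanisms for expected distortion over $\chi^2$ balls. That problem is convex, whereas ours asks for the maximum of a convex function. Their Theorem 3 describes the projection of $\mathcal F$ onto two conditional distributions for $\alpha=2$, and our Proposition 1 extends it to all orders. Robust design for other leakage measures is considered in [5,6].

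### 2.2. Computing Optimal Mechanisms

For ordinary local differential privacy (LDP), Kairouz, Oh, and Viswanath [7] express the optimum as a linear program with $2^a$ variables. Like PolyOpt, we follow their idea of assigning weights to candidate rows. Nam, Park, and Lee [8] reduce the program when the instance is symmetric. Ghazi, Nasser, Calmon, and Issa [9] solve it in polynomial time for testing two hypotheses. Ravi [10] solves its dual to any additive accuracy in polynomial time for a fixed number of hypotheses, and proves hardness results when that number grows. In this language, $I(X;Y)$ involves $a$ hypotheses.

These algorithms rely on the fact that extremal LDP rows take only two values, which fails for RLDP. We know of no earlier approximation scheme for the optimal mutual information under RLDP.

### 2.3. Techniques

Proposition 1 is an application of Sibson's identity [11]. The dual description of divergence balls is due to Ben-Tal et al. [12]. Restricting posteriors to a grid is common in Bayesian persuasion; see [13] for constrained posteriors on a constant number of states. Our dynamic program uses knapsack rounding [14] and the approximate addition trees of Lampis [15], and it is combined with the ellipsoid method [16]. The new step is to show that the robust constraints can be certified with sufficiently few states, at a relative loss of utility that is uniform over all instances.

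## 3. Model and Preliminaries

Let $a_1=|\mathcal S|\ge2$, $a_2=|\mathcal U|$, and $a=a_1a_2$. We write $\mathcal P_{\mathcal X}$ for the probability simplex on $\mathcal X$, $\mathbf 1$ for the all-ones vector, and $\mathbf 1_u$ for a unit vector. Logarithms are natural, and scalar functions act on vectors coordinatewise.

The estimate $\hat P$ has marginal $\hat P_{\mathcal S}=(\hat P_s)_s$ and conditionals $p_s=\hat P_{\mathcal U|s}$. We assume $\hat P_s>0$, but individual entries of $\hat P$ may vanish. The uncertainty set is

$$\mathcal F=\{P\in\mathcal P_{\mathcal X}:D_\alpha(\hat P\|P)\le B\},\qquad D_\alpha(\hat P\|P)=\frac1{\alpha-1}\log\sum_{x:\hat P_x>0}\hat P_x^\alpha P_x^{1-\alpha},$$

where $D_1$ is the Kullback–Leibler divergence and $0<B\le\infty$. For $B=\infty$ the order is irrelevant, and we set $\alpha=1/2$.

A mechanism is a finite family of rows $Q_y=(Q_{y|x})_x\in\mathbb R^{\mathcal X}_{\ge0}$ with $\sum_yQ_y=\mathbf 1$.

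**Definition 1** ([1]). *A mechanism is $(\varepsilon,\mathcal F)$-RLDP if (1) holds for all $y$, all $P\in\mathcal F$, and all $s,s'$ with $P_s,P_{s'}>0$. The supremum of $I_{\hat P}(X;Y)$ over these mechanisms is denoted by $\mathrm{OPT}(\mathcal F)$.*

The order $\alpha$ is a fixed positive rational number, and implied constants may depend on it. An *instance* consists of a rational $\hat P$ and rational numbers $\Lambda=e^\varepsilon>1$ and $e^{-B}\in[0,1)$. Its binary length is $\ell$. We put $\omega=\Lambda-1$.

**Problem 1.** *Given an instance and $\delta\in\{1/2,1/3,\dots\}$, find an $(\varepsilon,\mathcal F)$-RLDP mechanism with utility at least $(1-\delta)\mathrm{OPT}(\mathcal F)$.*

For a row $v$, write $v_s=(v_{s,u})_u$, $m_s=p_s\cdot v_s$, and $\bar m=\hat P\cdot v$. The row is *normalized* if $\bar m=1$. We have $I_{\hat P}(X;Y)=\sum_y\mu(Q_y)$, where $\mu(v)=\sum_x\hat P_xv_x\log(v_x/\bar m)$ is positively homogeneous.

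Let $\varphi(z)=(1+z)\log(1+z)-z$ for $z\ge-1$. This function is convex, and $0\le\varphi(z)\le z^2$. If $v_{s,u}=m_s(1+z_{s,u})$ with all $m_s>0$, then

$$\mu(v)=\sum_s\hat P_s\big[\varphi(m_s-1)+m_s\,p_s\cdot\varphi(z_s)\big]-\varphi(\bar m-1). \tag{2}$$

## 4. Joint Conditional Projection of $\mathcal F$

### 4.1. Structure of the Projection

The conditionals of a distribution in $\mathcal F$ share one additive budget. Put $\gamma=(\alpha-1)/\alpha$ and $g(D)=(e^{\gamma D}-1)/\gamma$, with $g(D)=D$ if $\alpha=1$. Define the cost of $R\in\mathcal P_{\mathcal U}$ and the budget by

$$c_s(R)=\hat P_s\,g\big(D_\alpha(p_s\|R)\big),\qquad G=g(B)\in(0,\infty).$$

**Proposition 1.** *Every $P\in\mathcal F$ satisfies $\sum_{s:P_s>0}c_s(P_{\mathcal U|s})\le G$. Conversely, suppose that $\sum_sc_s(R_s)\le G$ and that all $D_\alpha(p_s\|R_s)$ are finite. Then some $P\in\mathcal F$ has $P_s>0$ and $P_{\mathcal U|s}=R_s$ for all $s$.*

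Moving $R$ toward $p_s$ lowers its cost by a definite factor. Let $\kappa=\max\{1,1/\alpha-1\}$, so that $\kappa=1$ for $\alpha\ge1/2$.

**Lemma 1.** *For $t\in(0,1]$ and $R_t=p_s+t(R-p_s)$,*

$$c_s(R_t)\le\big(1-(1-t)^\kappa\big)c_s(R)\le\kappa t\,c_s(R).$$

For $t<1$, the divergence $D_\alpha(p_s\|R_t)$ is finite. Letting $t\to1$ in Proposition 1, we see that a mechanism is $(\varepsilon,\mathcal F)$-RLDP exactly when its rows lie in the cone $\Gamma(\mathcal F)$ of all $v\ge0$ such that

$$R\cdot v_s\le\Lambda\,R'\cdot v_{s'}\quad\text{whenever } s\ne s' \text{ and } c_s(R)+c_{s'}(R')\le G. \tag{3}$$

We also use the larger set

$$\mathcal F'=\{P:c_s(P_{\mathcal U|s})\le G\text{ whenever }P_s>0\}.$$

Up to boundary points, this is the set $\mathcal F'$ of Section 4.1 of [1]. Its cone $\Gamma(\mathcal F')$ is obtained by replacing the sum of the costs in (3) by their maximum.

### 4.2. Contracting a Mechanism

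For $t\in[0,1]$, define

$$(T_tv)_{s,u}=m_s+t(v_{s,u}-m_s),\qquad(\bar T_tv)_x=\bar m+t(v_x-\bar m).$$

Both maps are linear, fix $\mathbf 1$, and preserve nonnegativity and $\bar m$. They therefore send mechanisms to mechanisms. We will use them to create slack in (3). The following elementary estimate bounds the loss of utility by a factor that does not depend on the instance.

**Lemma 2.** *If $v\ge0$ and all $m_s>0$, then $\mu(T_tv)$ and $\mu(\bar T_tv)$ are both at least $\varphi(-t)\mu(v)$.*

### 4.3. Dividing the Budget

We now treat $\mathcal F$ and $\mathcal F'$ together. One of them is the *target*, and $\Gamma$ and $\mathrm{OPT}$ refer to the target. Fix $\eta\le1/100$ with $1/\eta\in\mathbb N$, and put

$$K=\lceil3\eta^{-\kappa}\rceil\ \text{ for target }\mathcal F,\qquad K=1\ \text{ for target }\mathcal F'.$$

For $1\le k\le K$, write $\bar k=K+1-k$.

Let $f$ be the function with $f(1)=f'(1)=0$ and $f''(r)=r^{-1-\alpha}$, extended to $0$ by its limit. Then $f\ge0$, and $f(r)/r\to1/\alpha$ as $r\to\infty$. For $R\in\mathbb R_{\ge0}^{\mathcal U}$, define

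$$d_s(R)=\sum_{u:p_{s,u}>0}p_{s,u}f(R_u/p_{s,u})+\frac1\alpha\sum_{u:p_{s,u}=0}R_u.$$

On $\mathcal P_{\mathcal U}$, direct calculation gives

$$d_s(R)=\frac{e^{(\alpha-1)D_\alpha(p_s\|R)}-1}{\alpha(\alpha-1)},\qquad c_s=\frac{\hat P_s}{\gamma}\Big(\big(1+\alpha(\alpha-1)d_s\big)^{1/\alpha}-1\Big),$$

with $d_s=D_1(p_s\|\cdot)$ and $c_s=\hat P_sd_s$ for $\alpha=1$. Thus $c_s$ is an increasing, $\alpha$-Lipschitz function of $d_s$, and $\{c_s\le kG/K\}$ is a $d_s$-ball with an explicit radius. Approximate this radius from above to within $\eta^\kappa G/(\alpha K)$. In time polynomial in $\ell$ and $1/\eta$, this gives a rational $b_{s,k}>0$ such that $\mathcal E_{s,k}=\{R\in\mathcal P_{\mathcal U}:d_s(R)\le b_{s,k}\}$ satisfies

$$\{c_s\le kG/K\}\subset\mathcal E_{s,k}\subset\{c_s\le(k+\eta^\kappa)G/K\}. \tag{4}$$

Set

$$H_{s,k}(w)=\max_{R\in\mathcal E_{s,k}}(R-p_s)\cdot w.$$

This function is nonnegative and sublinear. It is unchanged when a constant is added to $w$, and it is at most $2\|w\|_\infty$.

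**Lemma 3.** *For $v\ge0$, consider the inequalities*

$$t\big(H_{s,k}(v_s)+\Lambda H_{s',\bar k}(-v_{s'})\big)\le\Lambda m_{s'}-m_s\qquad(s\ne s',\ 1\le k\le K). \tag{5}$$

1. *If (5) holds with $t=1$, then $v\in\Gamma$.*
2. *If $v\in\Gamma$, then (5) holds with $t=1-\eta$.*
3. *One has $H_{s,1}\le H_{s,k}\le2\kappa K\,H_{s,1}$.*

**Proof.** First let the target be $\mathcal F$. For $R,R'$ as in (3), take $k=\max\{1,\lceil Kc_s(R)/G\rceil\}$. Then $R\in\mathcal E_{s,k}$ and $R'\in\mathcal E_{s',\bar k}$, which proves part 1.

A pair in $\mathcal E_{s,k}\times\mathcal E_{s',\bar k}$ has total cost at most $(1+3/K)G\le(1+\eta^\kappa)G$. By Lemma 1, the pair $R_{1-\eta},R'_{1-\eta}$ has total cost at most $G$. Inserting it in (3) proves part 2. For target $\mathcal F'$, the same arguments apply to each cost separately.

Finally, (4) gives $\mathcal E_{s,1}\subset\mathcal E_{s,k}$. Any $R\in\mathcal E_{s,k}$ has cost at most $2G$, so $R_{1/(2\kappa K)}\in\mathcal E_{s,1}$ by Lemma 1. $\square$

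## 5. Grid Approximation: GridOpt

Our main result solves Problem 1.

**Theorem 1.** *Fix a rational $\alpha>0$. There is a deterministic algorithm that, given an instance and $\delta$ as in Section 3, returns a rational $(\varepsilon,\mathcal F)$-RLDP mechanism with at most $a$ outputs and*

$$I_{\hat P}(X;Y)\ge(1-\delta)\,\mathrm{OPT}(\mathcal F).$$

*It uses $\exp\big(O(\delta^{-\kappa}\log^{\kappa+1}(1/\delta))\big)\,\ell^{O(1)}$ bit operations, where $\kappa=\max\{1,1/\alpha-1\}$.*

**Theorem 2.** *Under the same assumptions, a rational $(\varepsilon,\mathcal F')$-RLDP mechanism with at most $a$ outputs and utility at least $(1-\delta)\mathrm{OPT}(\mathcal F')$ can be computed in $(\ell/\delta)^{O(1)}$ bit operations.*

We construct a finite family of rows in $\Gamma$ such that every normalized row in $\Gamma$, after contraction, is an average of members of the family. The family is exponentially large, but linear functions can be maximized over it by dynamic programming. This is enough to find the best weights without listing the family.

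### 5.1. Certificates

We first need a test for $H_{s,k}(w)\le\tau$ that uses few states. Fix $s$ and $k$, and drop them from the notation. For $y<1/\alpha$, let

$$\psi(y)=\sup_{r\ge0}\big[(r-1)y-f(r)\big]=\frac{1-(1-\alpha y)^\gamma}{\alpha-1}-y\ \ge0,$$

with $\psi(y)=-\log(1-y)-y$ if $\alpha=1$. Put $\eta'=2^{-\lceil\alpha\rceil-4}\eta$, and let $\beta$ be the largest of $1/2,1/4,1/8,\dots$ with $2^{\lceil\alpha\rceil}\beta^2\le b$. For rational $\tau>0$, define the set of $O(\eta^{-2})$ multipliers

$$\mathcal N(\tau)=\big\{(i\eta'\tau/b,\ j\eta'\tau/\beta):i,j\in\mathbb Z,\ 1\le i\le1/\eta'+2,\ |j|\le4/\eta'+1\big\}.$$

Fix a binary tree with leaf set $\mathcal U$ and height at most $h=\lceil\log_2a\rceil$. To *round up* a number is to replace it by the least term of the sequence $\frac{\eta}{32a}(1+\frac\eta{32h})^i$, $i\ge0$, that is at least as large.

Let $w$ be rational, and let $(\lambda,\xi)\in\mathcal N(\tau)$ satisfy $\alpha(w_u-\xi)<\lambda$ for all $u$. At leaf $u$, a fixed polynomial-time routine computes a rational upper bound for

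$$x_u=\frac{\lambda p_u}{\tau}\,\psi\Big(\frac{w_u-\xi}\lambda\Big)$$

with error at most $\eta/(32a)$. This bound, rounded up, is the label of $u$. The label of an inner node is the sum of the labels of its children, rounded up.

**Definition 2.** *The vector $w$ is $(s,k,\tau)$-certified if the root label is at most $1-\lambda b/\tau$ for some such $(\lambda,\xi)$.*

**Lemma 4.** *If $w$ is $(s,k,\tau)$-certified, then $H_{s,k}(w)\le\tau$. Conversely, $w$ is $(s,k,\tau)$-certified if*

$$H_{s,k}(w)\le(1-\eta)\tau\qquad\text{and}\qquad|p_s\cdot w|\le\tfrac12\,p_s\cdot|w|+\tau.$$

### 5.2. Admissible Patterns

The next lemma determines the range that the grid must cover.

**Lemma 5.** *Every nonzero $v\in\Gamma$ has $\bar m>0$. One can compute in polynomial time an integer $N\ge\max\{18,\Lambda,1/\omega\}$ such that $\mathrm{OPT}\ge1/N$ and every normalized $v\in\Gamma$ satisfies $1/\Lambda\le m_s\le\Lambda$ and $v_{s,u}\le Nm_s$.*

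Put $\rho=\eta^2/(1000a)$ and $\nu=\rho/N^4$. The grid is

$$\mathcal Z=\big(\{0\}\cup\{\pm\nu(1+\rho)^i:i=0,1,\dots\}\big)\cap[-1+\eta/2,\ 2N].$$

Its size and the lengths of its elements are polynomial in $\ell$ and $1/\eta$. For $z\in\mathcal Z$, compute a rational $\varphi^-(z)\in[\varphi(z)-\nu,\varphi(z)]$.

A *scale* is a power of two in $[N^{-4},8]$. Let $q$ be a distribution on at most $a$ points, $x$ a vector, and $\sigma$ a scale. Let $n_i$ be $aq_ix_i/(\rho\sigma)$ rounded toward zero to an integer. We call $x$ *$(q,\sigma)$-balanced* if $\sum_i|n_i|\le a/\rho$ and $|\sum_in_i|\le2a$. Each rounding error is less than one, so

$$q\cdot|x|\le\sigma,\ \ |q\cdot x|\le\rho\sigma\quad\Longrightarrow\quad\text{balanced}\quad\Longrightarrow\quad q\cdot|x|\le2\sigma,\ \ |q\cdot x|\le3\rho\sigma. \tag{6}$$

Different values of $s$ will interact through thresholds taken from the sets

$$\Theta(W)=\{1+j\eta W/16:j\in\mathbb Z,\ |j|\le80\kappa K/\eta\}.$$

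Two values of $W$ suffice for any row. This keeps the number of thresholds independent of the instance.

**Definition 3.** *A pattern $\pi$ consists of $\zeta\in\mathcal Z^{\mathcal S}$, $z\in\mathcal Z^{\mathcal X}$, and scales $\sigma_*$ and $(\sigma_s)_s$. Write $\tilde m_s=1+\zeta_s$ and $w_s=\tilde m_sz_s$. The pattern is admissible if there are $W=2^i\omega$, with $i\in\mathbb Z$ and $1\le2^i\le N^4$, and thresholds $A_{s,k},C_{s,k}\in\Theta(\omega)\cup\Theta(W)$ such that:*

1. *$\zeta$ is $(\hat P_{\mathcal S},\sigma_*)$-balanced, and each $z_s$ is $(p_s,\sigma_s)$-balanced.*
2. *$A_{s,k}\le C_{s',\bar k}$ for all $s\ne s'$ and all $k$.*
3. *For all $s,k$, the numbers $\tau^+_{s,k}=A_{s,k}-\tilde m_s$ and $\tau^-_{s,k}=\tilde m_s-C_{s,k}/\Lambda$ are positive, and $\pm w_s$ is $(s,k,\tau^\pm_{s,k})$-certified.*

*The row and the score of $\pi$ are*

$$v(\pi)_{s,u}=\tilde m_s(1+z_{s,u}-p_s\cdot z_s),$$

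$$\mu^-(\pi)=\sum_s\hat P_s\Big[\varphi^-(\zeta_s)+\tilde m_s\Big(p_s\cdot\varphi^-(z_s)-\frac{\eta\sigma_s^2}{64}\Big)\Big]-\frac{\eta\sigma_*^2}{64}.$$

The following three propositions show that admissible patterns are private, lose little utility, and can be searched efficiently.

**Proposition 2.** *If $\pi$ is admissible, then $v(\pi)\in\Gamma$ and $\mu(v(\pi))\ge\mu^-(\pi)$.*

**Proposition 3.** *Let $v\in\Gamma$ be normalized, and put $v'=\bar T_{1-\eta}T_{1-6\eta}v$. There is a random admissible pattern $\pi$ with*

$$\mathbb E\,v(\pi)=v',\qquad\mathbb E\,\mu^-(\pi)\ge(1-\eta)\mu(v')-\eta/N.$$

**Proposition 4.** *Given $(r,r_0)\in\mathbb Q^{\mathcal X}\times\mathbb Q$ of length $\ell'$, an admissible pattern maximizing $r\cdot v(\pi)+r_0\mu^-(\pi)$ can be found in time $(K/\eta)^{O(K)}(\ell+\ell')^{O(1)}$.*

### 5.3. Finding the Weights

We use two facts about rational polytopes with a known bound on the encoding length of their vertices ([16], Theorems 6.4.9 and 6.5.11). First, exact linear optimization and exact separation reduce to each other in oracle-polynomial time. Second, with either oracle, a rational point of the polytope can be written in oracle-polynomial time as a rational convex combination of affinely independent vertices.

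**Proof of Theorems 1 and 2.** Choose $\eta$ of order $\delta/\log(1/\delta)$ with $9\eta\log(e/\eta)\le\delta$. Let $\Pi\subset\mathbb R^{a+1}$ be the convex hull of the points $(v(\pi),\mu^-(\pi))$ with $\pi$ admissible. These points have length polynomial in $\ell$ and $1/\eta$.

Take any mechanism with rows in $\Gamma$, and let $I$ be its utility. By Lemma 5, its nonzero rows are $q_yv_y$ with $v_y$ normalized. Here $\sum_yq_y=1$ and $\sum_yq_yv_y=\mathbf 1$. Apply Proposition 3 to each $v_y$, and average with weights $q_y$. The contractions are linear and fix $\mathbf 1$, so we obtain a point $(\mathbf 1,J)\in\Pi$. Lemma 2 and the identity $\varphi(x-1)=1-x\log(e/x)$ give

$$J\ge(1-\eta)\varphi(\eta-1)\varphi(6\eta-1)\,I-\eta/N\ge\big(1-8\eta\log(e/\eta)\big)I-\eta\,\mathrm{OPT}.$$

Taking the supremum over mechanisms shows that $J^*=\max\{J:(\mathbf 1,J)\in\Pi\}$ is at least $(1-\delta)\mathrm{OPT}$.

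Proposition 4 is an optimization oracle for $\Pi$. It yields a separation oracle for $\Pi$, and hence for its section $\{v=\mathbf 1\}$. We can therefore compute $J^*$ and write $(\mathbf 1,J^*)$ as a convex combination of at most $a+2$ vertices $(v_j,J_j)$ of $\Pi$. Now find a basic optimal solution of

$$\text{maximize }\sum_j\theta_jJ_j\quad\text{subject to }\sum_j\theta_jv_j=\mathbf 1,\quad\theta\ge0.$$

This program is bounded because the $v_j$ are nonnegative and nonzero. Its value is at least $J^*$, and the solution has at most $a$ nonzero entries. GridOpt returns the corresponding rows $\theta_jv_j$. By Proposition 2, they lie in $\Gamma$ and have total utility at least $J^*$.

The running time is $(K/\eta)^{O(K)}\ell^{O(1)}$. Taking $K=\lceil3\eta^{-\kappa}\rceil$ gives Theorem 1, and $K=1$ gives Theorem 2. $\square$

## 6. Comparison with PolyOpt

Let $L_{u|s}$ be the infimum of $P_{u|s}$ over $\mathcal F$, and let $\mathcal D_s=\{R\in\mathcal P_{\mathcal U}:R_u\ge L_{u|s}\text{ for all }u\}$. PolyOpt is the best mechanism whose rows satisfy

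$$R\cdot v_s\le\Lambda\,R'\cdot v_{s'}\quad\text{for all }s,s'\in\mathcal S,\ R\in\mathcal D_s,\ R'\in\mathcal D_{s'}; \tag{7}$$

see (41)–(43) and Theorem 3 of [1]. Denote its utility by $I_{\mathrm{Poly}}$. Since $\mathcal F\subset\mathcal F'$, the mechanism of Theorem 2 is $(\varepsilon,\mathcal F)$-RLDP. Its utility is controlled by the following bounds.

**Proposition 5.** *One has $\mathrm{OPT}(\mathcal F')\ge I_{\mathrm{Poly}}$ and $\mathrm{OPT}(\mathcal F')\ge\varphi(2^{-1/\kappa}-1)\,\mathrm{OPT}(\mathcal F)$. For $\alpha\ge1/2$, the constant is $(1-\log2)/2>0.153$.*

**Proof.** The set $\mathcal D_s$ is closed, so it contains $\{c_s\le G\}$ by Proposition 1 and Lemma 1. Thus (7) implies $v\in\Gamma(\mathcal F')$.

For $t=1-2^{-1/\kappa}$, Lemma 1 gives $c_s(R_t)\le c_s(R)/2$. Since $R\cdot(T_tv)_s=R_t\cdot v_s$, the map $T_t$ sends $\Gamma(\mathcal F)$ into $\Gamma(\mathcal F')$. Now apply Lemma 2. $\square$

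PolyOpt has no comparable guarantee, even for the $\chi^2$ balls used in the experiments of [1].

**Theorem 3.** *Let $\varepsilon>0$, $j=\lceil2/\varepsilon\rceil$, and let $q\ge2$ be an integer. Take $\alpha=2$, $a_1=2$, $a_2=qj^2$, $\hat P$ uniform, and $B=2\log(1+\frac1{5a_2})$. Then*

$$I_{\mathrm{Poly}}\le9(e^\varepsilon-1)^2,\qquad\mathrm{OPT}(\mathcal F)\ge\mathrm{OPT}(\mathcal F')\ge\log a-\log(2j^2).$$

**Proof.** Here $c_s(R)\le G$ is equivalent to

$$\sum_u\frac{(R_u-1/a_2)^2}{R_u}\le\frac4{5a_2}\Big(1+\frac1{5a_2}\Big).$$

The right side lies between $1/(2a_2-1)$ and $1/a_2$. If $R_u=1/(2a_2)$ and the other entries are equal, the left side is $1/(2a_2-1)$. Hence $L_{u|s}\le1/(2a_2)$, and $(p_s+\mathbf 1_u)/2\in\mathcal D_s$ for every $u$.

Let $v$ be a normalized row satisfying (7). The numbers $(m_s+v_{s,u})/2$ have average one and differ by factors of at most $\Lambda$. So they lie within $\omega$ of one, as do their averages $m_s$ over $u$. It follows that $|v_x-1|\le3\omega$ and $\mu(v)=\hat P\cdot\varphi(v-\mathbf 1)\le9\omega^2$. Averaging over the rows bounds $I_{\mathrm{Poly}}$.

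For the lower bound, split $\mathcal U$ into $q$ classes of equal size, and let $Y$ be the class of $U$. Suppose that $c_s(R)\le G$ and that $R$ gives mass $x/q$ to some class. By Cauchy–Schwarz, $(x-1)^2/x\le q/a_2=j^{-2}$. Therefore

$$|\log x|\le|x-1|/\sqrt x\le\varepsilon/2.$$

This mechanism is thus $(\varepsilon,\mathcal F')$-RLDP, and its utility is $\log q$. $\square$

As $q\to\infty$ with $\varepsilon$ fixed, PolyOpt retains a vanishing fraction of the entropy of $X$. The mechanisms of Theorems 1 and 2 retain a fraction of at least $1-\delta-o(1)$.

## 7. Conclusions and Future Work

For Rényi balls of a fixed rational order, the optimal mutual information under RLDP can be approached to any fixed relative accuracy in polynomial time. The resulting mechanisms are exactly private and obey the same bound on the number of outputs as PolyOpt. Their advantage over PolyOpt can be an unbounded factor.

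Our results concern worst-case complexity. The constants are large, and we have not implemented GridOpt. We do not know whether the running time in Theorem 1 can be made polynomial in $1/\delta$, as it is in Theorem 2. Our analysis also uses that utility is evaluated at the center $\hat P$ of the ball. Extending it to the robust utility $\min_{P\in\mathcal F}I_P(X;Y)$ remains open.

## Appendix A. Proofs

### Appendix A.1. Proof of Proposition 1

Write $P_{s,u}=P_sR_{s,u}$, with $R_s=p_s$ if $P_s=0$. For $\alpha=1$, the chain rule gives

$$D_1(\hat P\|P)=\sum_sc_s(R_s)+D_1(\hat P_{\mathcal S}\|P_{\mathcal S}),$$

and both claims follow.

For $\alpha\ne1$, put $q_s=\hat P_se^{\gamma D_\alpha(p_s\|R_s)}$ and $Z=\sum_sq_s=1+\gamma\sum_sc_s(R_s)$. If $0<Z<\infty$, then

$$D_\alpha(\hat P\|P)=\frac1{\alpha-1}\log\sum_sq_s^\alpha P_s^{1-\alpha}=\frac{\log Z}\gamma+D_\alpha(q/Z\,\|\,P_{\mathcal S}).$$

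Thus $g(D_\alpha(\hat P\|P))\ge\sum_sc_s(R_s)$, with equality for $P_{\mathcal S}=q/Z$. If $Z\in\{0,\infty\}$, then $D_\alpha(\hat P\|P)=\infty$ and the inequality still holds. When all conditional divergences are finite, $q/Z$ has full support, which proves the converse. $\square$

### Appendix A.2. Proof of Lemmas 1 and 2

**Proof of Lemma 1.** The quantity $M(R)=e^{-D_\alpha(p_s\|R)}\in[0,1]$ is the $p_s$-weighted power mean of order $1-\alpha$ of the ratios $R_u/p_{s,u}$. It is therefore concave, and $M(R_t)\ge tM+1-t$, where $M=M(R)$.

The cost equals $\hat P_sg(-\log M)$, which is decreasing in $M$ and vanishes at $M=1$. For $\gamma\ge-1$ it is convex in $M$, so $c_s(R_t)\le tc_s(R)$.

For $\gamma<-1$, we have $\kappa=-\gamma$, and the cost is $\hat P_s(1-M^\kappa)/\kappa$. The intervals $[1-t,1-t+tM]$ and $[(1-t)M,M]$ have equal length, and the first lies further to the right. By convexity of $x^\kappa$,

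$$(1-t+tM)^\kappa-(1-t)^\kappa\ge M^\kappa-(1-t)^\kappa M^\kappa.$$

This rearranges to $1-(1-t+tM)^\kappa\le(1-(1-t)^\kappa)(1-M^\kappa)$. The last inequality of the lemma is Bernoulli's inequality. $\square$

**Proof of Lemma 2.** Taylor's formula gives, for $z\ge-1$,

$$\varphi(tz)=z^2\int_0^t\frac{t-x}{1+xz}\,dx=z^2\int_0^1\frac{(t-x)_+}{1-x}\cdot\frac{1-x}{1+xz}\,dx.$$

Both factors in the last integrand are nonincreasing in $x$. Chebyshev's integral inequality yields $\varphi(tz)\ge\varphi(-t)\varphi(z)$.

We may assume $\bar m=1$. The claim for $T_t$ follows from (2) and $\varphi(-t)\le1$. The claim for $\bar T_t$ follows from $\mu(v)=\hat P\cdot\varphi(v-\mathbf 1)$. $\square$

### Appendix A.3. Proof of Lemma 4

For $\lambda\ge0$ and $\xi\in\mathbb R$, consider the Lagrange dual function

$$\Phi_w(\lambda,\xi)=\sup\big\{(R-p)\cdot(w-\xi\mathbf 1)+\lambda(b-d(R)):R\ge0,\ d(R)<\infty\big\}.$$

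We always have $H(w)\le\Phi_w(\lambda,\xi)$. If $\lambda>0$ and $\alpha(w_u-\xi)<\lambda$ for all $u$, then maximizing each coordinate separately gives

$$\Phi_w(\lambda,\xi)=\lambda b+\sum_u\lambda p_u\psi\big((w_u-\xi)/\lambda\big). \tag{A1}$$

This includes the coordinates with $p_u=0$, which contribute zero. The root label is at least $\sum_ux_u$, so a certificate implies $H(w)\le\tau$.

*Bounding the multipliers.* For the converse, note that some distribution $R$ of full support has $d(R)<b$. By Slater's theorem, there are $\lambda_0\ge0$ and $\xi_0$ with $\Phi_w(\lambda_0,\xi_0)=H(w)\le\tau$. Taking $R=p$ gives $\lambda_0b\le\tau$. Letting $R_u\to\infty$ gives $\alpha(w_u-\xi_0)\le\lambda_0$.

Next take $R_u=p_u(1+\beta\,\mathrm{sgn}(w_u-\xi_0))$. Since $f''\le2^{1+\alpha}$ on $[1/2,3/2]$, we have $d(R)\le2^\alpha\beta^2\le b$. Hence $p\cdot|w-\xi_0\mathbf 1|\le\tau/\beta$. The hypothesis on $p\cdot w$ now gives

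$$|\xi_0|\le|p\cdot w|+\tau/\beta\le\tfrac12(|\xi_0|+\tau/\beta)+\tau+\tau/\beta,$$

so $|\xi_0|\le4\tau/\beta$.

*Rounding the multipliers.* By these bounds, there is $(\lambda,\xi)=(\lambda_0+\lambda',\xi_0+\xi')\in\mathcal N(\tau)$ with

$$\eta'\tau/b\le\lambda'\le2\eta'\tau/b,\qquad0\le\xi'\le\eta'\tau/\beta.$$

It satisfies $\alpha(w_u-\xi)<\lambda$ for all $u$. Since $f(r)\ge(1-r)^2/2$ on $[0,1]$, we have $\psi(-y)\le\min\{y,y^2/2\}$ for $y\ge0$. Subadditivity of the supremum and (A1) give

$$\Phi_w(\lambda,\xi)\le H(w)+\Phi_0(\lambda',\xi')\le H(w)+2\eta'\tau+\min\{\xi',\xi'^2/(2\lambda')\}.$$

If $\beta=1/2$, then $\xi'\le2\eta'\tau$. Otherwise $b<2^{\lceil\alpha\rceil+2}\beta^2$, and $\xi'^2/(2\lambda')\le2^{\lceil\alpha\rceil+1}\eta'\tau$. In both cases $\Phi_w(\lambda,\xi)\le H(w)+\eta\tau/4$. Therefore

$$\lambda b/\tau+\sum_ux_u\le1-3\eta/4.$$

The root label is at most

$$\Big(1+\frac\eta{32h}\Big)^{h+1}\Big(\sum_ux_u+\frac\eta{32}\Big)\le\sum_ux_u+\frac\eta4,$$

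so $w$ is certified. $\square$

### Appendix A.4. Proof of Lemma 5

Since $\hat P\in\mathcal F$, every $v\in\Gamma$ has $m_s\le\Lambda m_{s'}$ for all $s,s'$. Hence $\bar m/\Lambda\le m_s\le\Lambda\bar m$.

Put $t=\min\{1/2,1-e^{-B}\}$ and $P=(1-t)\hat P+t\mathbf 1_{(s,u)}$. Then $D_\alpha(\hat P\|P)\le-\log(1-t)\le B$. Moreover, $P_{u|s}\ge t$ and $P_{\mathcal U|s'}=p_{s'}$ for $s'\ne s$. Thus $tv_{s,u}\le\Lambda m_{s'}\le\Lambda^2\bar m$. In particular, $\bar m>0$ unless $v=0$, and $v_{s,u}\le(\Lambda^3/t)m_s$.

Fix any $s$. Binary randomized response applied to the indicator of $S=s$ satisfies (1) for every distribution. By Pinsker's inequality, its utility is at least

$$I_0=2\hat P_s(1-\hat P_s)\,\omega^2/(\Lambda+1)^2.$$

Take $N=\lceil\max\{18,1/\omega,\Lambda^3/t,1/I_0\}\rceil$. $\square$

### Appendix A.5. Proof of Proposition 2

Write $v=v(\pi)$ and $e_s=p_s\cdot z_s$. By (6), $|e_s|\le24\rho\le\eta/2$, so $v\ge0$. Also $p_s\cdot v_s=\tilde m_s$, and $v_s-w_s$ is a constant vector. For $s\ne s'$, Lemma 4 gives

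$$\tilde m_s+H_{s,k}(v_s)\le A_{s,k}\le C_{s',\bar k}\le\Lambda\big(\tilde m_{s'}-H_{s',\bar k}(-v_{s'})\big).$$

Hence $v\in\Gamma$ by Lemma 3.

On $\mathcal Z$ we have $|\varphi'(x)|=|\log(1+x)|\le2|x|/\eta$. By convexity and (6),

$$p_s\cdot\varphi(z_s-e_s\mathbf 1)\ge p_s\cdot\varphi(z_s)-\frac{12\rho\sigma_s^2}\eta\ge p_s\cdot\varphi^-(z_s)-\frac{\eta\sigma_s^2}{64}.$$

Furthermore, $\varphi(\bar m-1)\le(\hat P_{\mathcal S}\cdot\zeta)^2\le9\rho^2\sigma_*^2\le\eta\sigma_*^2/64$. Substitution in (2) completes the proof. $\square$

### Appendix A.6. Proof of Proposition 3

We first show that small relative errors in the coordinates have a small relative effect on $H_{s,k}$.

**Lemma A1.** *Suppose that $p_s\cdot x=0$ and that, for each $u$, either $|\tilde x_u-x_u|\le\rho|x_u|$ or $|\tilde x_u-x_u|\le\nu$. Then $H_{s,k}(\tilde x)\le(1+2a\rho)H_{s,k}(x)+2\nu$.*

**Proof.** Drop the indices $s,k$. We claim that $H(x_u\mathbf 1_u)\le H(x)$. If $p_u=1$, then $x_u=0$ and this is clear. Otherwise, consider the channel that keeps $u$ and replaces any other symbol by a sample from $p$ conditioned on $\mathcal U\setminus\{u\}$. It fixes $p$. By the data processing inequality for $D_\alpha$ [17], it maps each $R\in\mathcal E$ to some $R'\in\mathcal E$. Using $p\cdot x=0$, we find

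$$(R_u-p_u)x_u=(1-p_u)\,(R'-p)\cdot x\le H(x),$$

which proves the claim.

Now write $\tilde x=(1-\rho)x+\sum_ut_ux_u\mathbf 1_u+e$ with $0\le t_u\le2\rho$ and $\|e\|_\infty\le\nu$. The lemma follows by sublinearity. $\square$

**Proof of Proposition 3.** Write $v'_{s,u}=m'_s(1+z'_{s,u})$, where $m'_s=p_s\cdot v'_s=1+\zeta'_s$. Then

$$m'_s=(1-\eta)m_s+\eta,\qquad z'_{s,u}=(1-6\eta)\frac{(1-\eta)m_s}{m'_s}\Big(\frac{v_{s,u}}{m_s}-1\Big).$$

By Lemma 5, all entries of $\zeta'$ and $z'$ lie in $[-1+\eta,N]$, and $|\zeta'_s|\le|m_s-1|\le\omega$.

Round these entries independently and without bias to their neighbors in $\mathcal Z$, and call the results $\zeta$ and $z$. An entry $x$ moves by at most $\rho|x|$ if $|x|\ge\nu$, and by at most $\nu$ otherwise. Nonpositive entries stay nonpositive. By independence, $\mathbb E\,v(\pi)=v'$. We now choose the scales, bound the expected score, and show that every outcome is admissible. We repeatedly use $N^2\nu\le\rho\omega$.

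*Step 1: scales and score.* Let $(q,x',x)$ be one of the triples $(\hat P_{\mathcal S},\zeta',\zeta)$ and $(p_s,z'_s,z_s)$. Then $q\cdot x'=0$ and $q\cdot|x'|\le2$. Moreover,

$$|q\cdot x|\le q\cdot|x-x'|\le\rho\,q\cdot|x'|+\nu. \tag{A2}$$

Let $\sigma$ be the least power of two that is at least $2q\cdot|x'|+N^{-4}$. It is a scale and is not random. By (A2) and (6), $x$ is $(q,\sigma)$-balanced. This gives condition 1 of Definition 3.

Pinsker's inequality states that $(q\cdot|x'|)^2\le2\,q\cdot\varphi(x')$. Hence

$$\sigma^2/64\le q\cdot\varphi(x')+N^{-8}/8.$$

Jensen's inequality gives $\mathbb E[q\cdot\varphi^-(x)]\ge q\cdot\varphi(x')-\nu$. Using independence, (2), and $\sum_s\hat P_sm'_s=1$, we obtain

$$\mathbb E\,\mu^-(\pi)\ge(1-\eta)\mu(v')-2\nu-\eta N^{-8}/4\ge(1-\eta)\mu(v')-\eta/N.$$

*Step 2: slack after rounding.* Fix an outcome. We have $|\zeta_s|\le2\omega$, and so $\tilde m_s\le2N$. Since $m'_s\ge\eta$, we also have $\tilde m_s\le(1+2\rho/\eta)m'_s$. Lemma A1, applied to $\pm z'_s$, gives

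$$\begin{aligned}H_{s,k}(\pm w_s)&\le(1+\eta)H_{s,k}(\pm v'_s)+4N\nu\\&=(1+\eta)(1-6\eta)(1-\eta)H_{s,k}(\pm v_s)+4N\nu.\end{aligned}$$

Fix $s\ne s'$ and $k$, and put $\Delta=\Lambda m_{s'}-m_s\ge0$. By part 2 of Lemma 3,

$$H_{s,k}(w_s)+\Lambda H_{s',\bar k}(-w_{s'})\le(1+\eta)(1-6\eta)\Delta+8\rho\omega. \tag{A3}$$

On the other hand, $\Lambda m'_{s'}-m'_s=(1-\eta)\Delta+\eta\omega$. The identity $\Lambda(m_{s'}-1)=\Delta+(m_s-1)-\omega$ shows that $\Lambda|\zeta'_{s'}|+|\zeta'_s|\le\Delta+3\omega$. Consequently,

$$\begin{aligned}\Lambda\tilde m_{s'}-\tilde m_s&\ge(1-\eta)\Delta+\eta\omega-\rho(\Delta+3\omega)-2N\nu\\&\ge(1-2\eta)\Delta+(\eta-5\rho)\omega.\end{aligned}$$

Combine this with (A3), using $(1+3\eta)(1+\eta)(1-6\eta)\le1-2\eta$ and $21\rho\le\eta/2$. The result is

$$\tilde m_s+(1+3\eta)H_{s,k}(w_s)+\frac{\eta\omega}2\le\Lambda\big(\tilde m_{s'}-(1+3\eta)H_{s',\bar k}(-w_{s'})\big). \tag{A4}$$

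*Step 3: thresholds.* Write $h_{s,k}=H_{s,k}(w_s)$. We choose $A_{s,k}$ in the interval

$$\mathcal I_{s,k}=\big[\tilde m_s+(1+2\eta)h_{s,k}+\eta\omega/8,\ \ \tilde m_s+(1+3\eta)h_{s,k}+\eta\omega/4\big],$$

whose length is at least $\eta(\omega+h_{s,k})/8$.

Since $\hat P_{\mathcal S}\cdot\zeta'=0$, some $s_0$ has $\zeta'_{s_0}\le0$, and hence $\tilde m_{s_0}\le1$. For $s\ne s_0$, inequality (A4) with $s'=s_0$ gives $\mathcal I_{s,k}\subset[1-2\omega,1+\omega]$. This interval therefore contains a point of $\Theta(\omega)$.

For $s_0$, let $W=2^i\omega$ with $i\ge0$ minimal such that $W\ge\omega+h_{s_0,1}$. Since $h_{s_0,1}\le2\|w_{s_0}\|_\infty\le8N^2$, we have $2^i\le2+16N^3\le N^4$. Part 3 of Lemma 3 gives

$$W\le2(\omega+h_{s_0,k}),\qquad h_{s_0,k}\le2\kappa KW.$$

So $\mathcal I_{s_0,k}$ has length at least $\eta W/16$ and lies within $5\kappa KW$ of one. It therefore contains a point of $\Theta(W)$.

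Finally, put $C_{s',\bar k}=\max_{s\ne s'}A_{s,k}$. Condition 2 holds by construction.

*Step 4: certificates.* The choice of $A_{s,k}$ and (A4) give, for both signs,

$$\tau^\pm_{s,k}\ge(1+2\eta)H_{s,k}(\pm w_s)+\frac{\eta\omega}{8\Lambda}.$$

In particular, $H_{s,k}(\pm w_s)\le(1-\eta)\tau^\pm_{s,k}$ and $\tau^\pm_{s,k}\ge\eta/(8N^2)\ge4N\nu$.

By (A2), $p_s\cdot|z'_s|\le2(p_s\cdot|z_s|+\nu)$, and thus $|p_s\cdot z_s|\le2\rho\,p_s\cdot|z_s|+2\nu$. Multiplying by $\tilde m_s\le2N$ yields

$$|p_s\cdot w_s|\le\tfrac12\,p_s\cdot|w_s|+\tau^\pm_{s,k}.$$

Lemma 4 now gives condition 3. $\square$

### Appendix A.7. Proof of Proposition 4

Enumerate $W$ and $\sigma_*$, each of which has $O(\log N)$ possible values. We then run two dynamic programs.

*Within one value of $s$.* Enumerate $\zeta_s$, $\sigma_s$, and the $2K$ thresholds $A_{s,k},C_{s,k}$, keeping only choices with all $\tau^\pm_{s,k}>0$. Also enumerate one pair of multipliers for each of the $2K$ certificates. The contribution of $s$ to the objective is then a constant plus

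$$\tilde m_s\sum_u\Big[\Big(r_{s,u}-p_{s,u}\sum_{u'}r_{s,u'}\Big)z_{s,u}+r_0\hat P_{s,u}\varphi^-(z_{s,u})\Big],$$

which is a sum over the leaves of the tree of Section 5.1.

The state of a node consists of its $2K$ labels and the sums $\sum|n_u|$ and $\sum n_u$ over the leaves below it. States with a label above one, or with $\sum|n_u|>a/\rho$, cannot lead to an admissible pattern and are discarded. At a leaf, we try every $z_{s,u}\in\mathcal Z$ that meets the $2K$ conditions $\alpha(\pm w_{s,u}-\xi)<\lambda$.

The state of an inner node is determined by the states of its children. It therefore suffices to keep one best partial assignment for each state. The state of the root decides whether $z_s$ is balanced and whether the certificates hold. This yields the best $(z_s,\sigma_s)$, if any exists, for each choice of $\zeta_s$ and the thresholds.

*Across the values of $s$.* Process $\mathcal S$ in any order. The state consists of the two integer sums in the balance test for $\zeta$, together with the running maximum of $A_{s,k}$ and the running minimum of $C_{s,k}$ for each $k$.

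A choice for the next $s$ satisfies condition 2 with all earlier choices exactly when, for every $k$, its $A_{s,k}$ is at most the stored minimum for $\bar k$ and its $C_{s,\bar k}$ is at least the stored maximum for $k$. Again we discard states with $\sum|n_s|>a/\rho$ and keep one best partial solution per state. Balance is tested at the end. Both programs are exact.

*Running time.* A threshold has $O(K/\eta)$ possible values, and a pair of multipliers has $O(\eta^{-2})$. A label has $O(h\eta^{-1}\log(a/\eta))$ possible values, and each integer sum has $O(a/\rho)$. All numbers have length polynomial in $\ell$, $\ell'$, and $1/\eta$. The total time is thus

$$\big(K\eta^{-1}\log(2a)\big)^{O(K)}\big((\ell+\ell')/\eta\big)^{O(1)}.$$

Since $(\log(2a))^j\le2a\cdot j!$ for every integer $j\ge0$, this is $(K/\eta)^{O(K)}(\ell+\ell')^{O(1)}$. $\square$
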